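# THE LEAST REPLICATION NUMBER FOR ADAPTIVE IMPORTANCE SAMPLING WITH A LINEAR MODEL IS NOT COMPUTABLE

Claude

*Autonomous unpublished manuscript*

Kollman, Baggerly, Cox and Picard showed that adaptive importance sampling on a finite Markov chain, with an exact linear model for the expected score, converges exponentially once the design is replicated at least $R$ times per iteration. We show that the least such $R$ cannot be computed, even for rational problems with 136 states, 10 parameters and at most three transitions per history. On the class we study, a variance calculation gives $R\le 100M+1$, where $M$ is a constant of the design. Yet no algorithm can separate the problems on which every number of replications gives exponential convergence from those on which every number up to $cM$ almost surely fails to give convergence, from almost every initial estimate. Here $c>0$ is a very small absolute constant. Thus, in the worst case, no computable rule improves on the variance bound by more than a constant factor.

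*AMS 2020 subject classifications.* 65C05, 60J22, 03D35.

*Key words and phrases.* Adaptive Monte Carlo, exponential convergence, Post correspondence problem, replication number, undecidability.

## 1. Introduction and motivation

Many quantities in particle transport are expected scores collected by a Markov chain before it dies. Such an expectation could be simulated with zero variance if it were already known from every starting state. Adaptive importance sampling exploits this by alternating two steps. It simulates as though the current estimate were correct, and it refits the estimate to the simulated scores. The user must decide how many histories to run between refits.

Adaptive schemes go back at least to Halton (1962), and Booth (1985) observed exponential convergence in transport calculations. Kollman (1993) proved it when histories start from every state. Kollman, Baggerly, Cox and Picard (1999) proved it for an exact linear model fitted on a smaller design, provided that the design is replicated $r\ge R$ times. Baggerly, Cox and Picard (2000) passed to general state spaces, and Desai and Glynn (2001) examined the iterates as a Markov chain. Meester (2018) covered most of the discrete-time functionals that have a Markov zero-variance measure.

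These convergence theorems assert that a sufficient $R$ exists. Kollman et al. (1999) point out that their proof does not identify the minimal one. Their Example 3 indicates that a poor design makes it large, and they suggest finding a workable value by repeated doubling. It is natural to ask for a sharp form of their theorem, namely a checkable necessary and sufficient condition on $r$.

We show that no such condition exists. The obstruction already appears for *three-step problems*, in which every history dies within three transitions and scores 1 at death. Let $M$ be the design constant of Kollman et al. (1999), recalled in (1) below. For three-step problems, every $r>100M$ gives exponential convergence. We construct rational three-step problems of fixed size for which exactly one of the following holds, and for which it is undecidable which one.

- Every $r\ge1$ gives exponential convergence from every initial estimate, both almost surely and in mean square.
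- For every $r\le cM$ and almost every initial estimate, the algorithm almost surely fails to converge.

Consequently, any terminating rule that reliably chooses a sufficient $r$ must sometimes ask for more than $cM$ replications when one would do. This includes rules based on pilot runs.

The closest result we know is that of Tsitsiklis and Blondel (1997). They used matrix mortality [Paterson (1970)] to prove that the Lyapunov exponent of a random matrix product cannot be approximated algorithmically. Gamarnik (2002) proved that stability of constrained random walks and of certain queueing systems is undecidable. We borrow Paterson's encoding of words by matrices, and the squaring device familiar from probabilistic automata [see Rote (2024)].

Those results let one choose the dynamics, whereas here the algorithm is given. Its fitted error has mean zero, and each design state contributes one independent number, so a matrix cannot be selected as a whole. Replication then averages the choices, and the update is nonlinear. The new part of our construction makes the independent histories check one another. It does so for all $r\le N$ with $M=O(N)$, which is what matches the upper bound.

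Section 2 recalls the algorithm and describes the construction. Section 3 proves the theorem and the upper bound. Section 4 draws consequences for choosing the numbers of replications and iterations, and Section 5 discusses the scope of the result.

## 2. Description of the construction

### 2.1. The algorithm and its replication number

A *problem* has the following ingredients.

- A transient chain on $d$ states, with death state $\Delta$, transition probabilities $p_{\xi\zeta}$ and scores $s_{\xi\zeta}\ge0$. Its vector of expected total scores is $\mu$.
- A number $\delta$ with $0<\delta\le\min_\xi\mu_\xi$.
- A matrix $\mathbf X$ whose column space contains $\mu$.
- A list $D$ of starting states whose rows in $\mathbf X$ form a matrix $\mathbf X_D$ of full column rank.

Given an estimate $h\in[\delta,\infty)^d$, put $h_\Delta=0$ and
$$q_{\xi\zeta}(h)=\frac{p_{\xi\zeta}(s_{\xi\zeta}+h_\zeta)}{\sum_\chi p_{\xi\chi}(s_{\xi\chi}+h_\chi)}.$$
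A history is simulated under $q(h)$, and each score is multiplied by the product of the ratios $p/q$ up to and including its transition. The resulting total $Y$ is unbiased for the expected score.

One iteration runs $r$ independent histories from each state of $D$, with $h=\hat\mu^{(m)}$. It fits $\hat\beta^{(m+1)}$ to the average scores by ordinary least squares and sets
$$\hat\mu^{(m+1)}=\max(\mathbf X\hat\beta^{(m+1)},\delta)$$
componentwise. The design enters the variance bounds through
$$M=\operatorname{tr}\big[(\mathbf X_D^T\mathbf X_D)^{-1}\mathbf X^T\mathbf X\big].\tag{1}$$

Call $r$ *adequate* if there is a $\theta>0$ such that $e^{\theta m}\|\hat\mu^{(m)}-\mu\|\to0$ almost surely, for every $\hat\mu^{(0)}\in[\delta,\infty)^d$. Norms without a subscript are Euclidean. Let $R$ be the least positive integer such that every $r\ge R$ is adequate.

In a *three-step problem*, every history dies within three transitions, $s_{\xi\Delta}=1$ for $\xi\neq\Delta$, all other scores vanish and $\delta=1/2$. Thus $\mu=\mathbf 1$. Section 5 shows that a constant solution is not essential to the construction.

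### 2.2. Words and matrices

An *instance* consists of five pairs $(A_j,B_j)$ of words in the digits 1 and 2. It is *solvable* if
$$A_1A_{j_1}\cdots A_{j_n}=B_1B_{j_1}\cdots B_{j_n}\tag{2}$$
for some $n\ge0$ and $j_1,\dots,j_n\in\{1,\dots,5\}$.

Neary (2015) proved that the Post correspondence problem for five pairs is undecidable. That problem asks for an equality like (2) with the first pair left free. Any alphabet can be coded in two digits, and the five possible first pairs can be tried in turn. Hence solvability is undecidable.

Let $[A]$ be the value of the word $A$ in base 3. Distinct words have distinct values, and $[AA']=3^{|A'|}[A]+[A']$. Put
$$\phi(y_1,y_2)=(1,y_1,y_2,y_1^2,y_1y_2,y_2^2)^T,\qquad \alpha=\phi([A_1],[B_1]).$$
Expanding the products gives nonnegative integer matrices $V_1,\dots,V_5$ with
$$V_j\phi([A],[B])=\phi([AA_j],[BB_j]).$$
Define $V_6v=(v_4-2v_5+v_6)\alpha$, so that $V_6\phi(y_1,y_2)=(y_1-y_2)^2\alpha$. A solution of (2) gives
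$$V_6V_{j_n}\cdots V_{j_1}\alpha=0.\tag{3}$$

Let $\mathscr C$ be the set of nonempty finite sums, with positive coefficients, of vectors $V_{j_n}\cdots V_{j_1}\alpha$ with $n\ge0$ and indices at most 5. If the instance is unsolvable, each such vector has $(y_1-y_2)^2\ge1$. In that case
$$V_jv\in\mathscr C\quad\text{and}\quad (V_jv)_1\ge v_1>0\qquad(v\in\mathscr C,\ 1\le j\le6).\tag{4}$$

### 2.3. The chain and the model

Fix an integer $N\ge4$ that bounds $\|\alpha\|_1$ and the $\ell_1$ operator norms of $V_1,\dots,V_6$. Set
$$\sigma=(28N)^{-98},\qquad \varepsilon=(28N)^{-100},\qquad K=K_0\lceil\sqrt N\rceil,\qquad K_0=3^{4000}.$$
Choose a rational $t$ with $|t-2^{-1/98}|\le\sigma/200$. Then $2/3\le t^{49}<t<1$. Put
$$\omega_0=\omega_8=t^{49},\qquad \omega_1=\dots=\omega_7=1,\qquad \pi_i=\frac1{1+\omega_i}\in\Big[\frac12,\frac35\Big].$$

The chain has 136 states. They are $o$, $i$, $(i,j)$ and $(i,j)^*$, for $0\le i\le8$ and $0\le j\le6$.

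- From $i$ the particle moves to $(i,j)$, where the *label* $j$ is uniform.
- From $(i,j)$ it takes a *detour* to $(i,j)^*$ with probability $\pi_i$, and otherwise dies *directly*.
- From $o$ and from $(i,j)^*$ it dies.

The scores and $\delta$ are those of a three-step problem, and the design is $D=(o,0,\dots,8)$.

The parameters are $\beta=(\beta_o,\beta_0,\dots,\beta_8)$. Write $x_i=\beta_i-\beta_o$. Let $b_0=1$ and $b_i=t^{7(i-1)}$ for $1\le i\le7$. Define the following linear functions of $x\in\mathbb R^9$:
$$u_i=x_i-b_ix_0\ \ (1\le i\le 7),\qquad v=\varepsilon(u_1,\dots,u_6)^T,\qquad w=K\sum_{i=1}^7u_i,$$
$$g=w+\sum_{i=1}^6v_i,\qquad z=x_8.$$
The vector $v$ will hold a candidate solution of (2). The number $w$ is an alarm, raised when the histories disagree, and $g$ measures the size of the error. The coordinate $z$ decays by itself and serves to restart the others.

For $0\le j\le6$, let $\ell_{0j}=0$ and
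$$(\ell_{1j},\dots,\ell_{6j})^T=\begin{cases}(g+z)\alpha,&j=0,\\ V_jv,&j\ge1,\end{cases}\qquad\quad \ell_{7j}=I[j\ne0]\,w-\sum_{i=1}^6\ell_{ij},$$
where $I[\cdot]$ is an indicator. Then set
$$a_{ij}=b_it^jg+\varepsilon\ell_{ij}\quad(0\le i\le7),\qquad a_{8j}=\varepsilon^3z.$$
In particular $a_{00}=g$. The model is
$$(\mathbf X\beta)_o=(\mathbf X\beta)_{(i,j)}=\beta_o,\qquad(\mathbf X\beta)_i=\beta_i,\qquad(\mathbf X\beta)_{(i,j)^*}=\beta_o+a_{ij}/\pi_i.$$
It is exact because $\mathbf X\mathbf 1=\mathbf 1$, and $\mathbf X_D$ is the identity.

The absolute coefficients of each form $a_{ij}$ sum to at most $16K$. Every row of $\mathbf X$ therefore has norm at most $65K$, and
$$M\le136(65K)^2\le N/c,\qquad\text{where } c=(544\cdot65^2K_0^2)^{-1}.\tag{5}$$

### 2.4. One iteration

From the first iteration on, $\hat\beta_o=1$. The errors $x^{(m)}_i=\hat\beta^{(m)}_i-1$, $m\ge1$, then form a Markov chain in $\mathbb R^9$. A prime will denote the value of a quantity after one more iteration.

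The estimate at $(i,j)^*$ is $1+\tilde a_{ij}/\pi_i$, where $\tilde a_{ij}=\max(a_{ij},-\pi_i/2)$. We say that $a_{ij}$ is *truncated* if $\tilde a_{ij}\ne a_{ij}$. This cannot happen when $a_{ij}\ge-1/4$.

A history from $i$ still has a uniform label. Given the label $j$, and dropping subscripts,
$$Y-1=\begin{cases}\tilde a,&\text{with probability }(1-\pi)/(1+\tilde a)\quad\text{(direct)},\\[4pt] -\dfrac{\omega\tilde a}{1+\tilde a/\pi},&\text{with probability }(\pi+\tilde a)/(1+\tilde a)\quad\text{(detour)}.\end{cases}\tag{6}$$
The new coordinate $x_i'$ is the average of $r$ independent copies of $Y-1$. So $x_i'\ge-1$ and $Ex_i'=0$. Since $1+\tilde a/\pi\ge1/2$, we also have, with $C_1=32K$,
$$|Y-1|\le2|a_{ij}|\le C_1\|x\|_\infty,\qquad\|x'\|_\infty\le C_1\|x\|_\infty,\qquad|z'|\le2\varepsilon^3|z|.\tag{7}$$

Among the histories from $i$ with label $j$, let $k_{ij}$ be the number that die directly and $f_{ij}$ the number that take the detour. Call the iteration *matched* if $f_{ij}=0$ and $k_{ij}=k_{0j}$ for all $j$ and all $0\le i\le7$. Call it *pure with label $j$* if, in addition, $k_{0j}=r$.

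Consider a matched iteration, and put $\lambda_j=k_{0j}/r$. Suppose that no $a_{ij}$ with $i\le7$ and $\lambda_j>0$ is truncated. Then $x_i'=\sum_j\lambda_ja_{ij}$ for $i\le7$, so $u_i'=\varepsilon\sum_j\lambda_j\ell_{ij}$. We obtain the exact formulas
$$v'=\varepsilon^2\Big[\lambda_0(g+z)\alpha+\sum_{j=1}^6\lambda_jV_jv\Big],\qquad w'=K\varepsilon(1-\lambda_0)w.\tag{8}$$

## 3. Proof of undecidability

**THEOREM.** *There are an absolute constant $c>0$ and an algorithm with the following property. Given an instance and a positive integer $L$, the algorithm produces a rational three-step problem and an integer $N\ge\max(L,cM)$. The problem has 136 states and 10 parameters, its nonzero transition probabilities are at least $1/7$, and the following hold.*

(a) *Suppose that the instance is solvable. Then for every $r\ge1$ and every initial estimate, $e^m\|\hat\mu^{(m)}-\mu\|\to0$ almost surely, and $E\|\hat\mu^{(m)}-\mu\|^2$ tends to zero exponentially. In particular $R=1$.*

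(b) *Suppose that the instance is unsolvable. Then for every $r\le N$ and Lebesgue-almost every initial estimate, $\limsup_m\|\hat\mu^{(m)}-\mu\|>0$ almost surely. In particular $R>N$.*

Four lemmas prepare the proof of (b). In all of them we assume $1\le r\le N$. The first is a Liouville-type inequality, and it explains the choice of $t$.

**LEMMA 1.** *Let $F$ be a nonzero integer polynomial of degree at most 97 whose absolute coefficients sum to at most $14r$. Then*
$$|F(t)|\ge r(28r)^{-98}\ge r\sigma.$$

**PROOF.** The number $\vartheta=2^{1/98}$ is an algebraic integer of degree 98. Hence $\vartheta^{97}F(1/\vartheta)$ is a nonzero algebraic integer. Its images under the 98 complex embeddings of $\mathbb Q(\vartheta)$ have modulus at most $28r$, and their product is a nonzero integer. Therefore
$$|F(1/\vartheta)|\ge\tfrac12(28r)^{-97}=14r(28r)^{-98}.$$
The derivative of $F$ is bounded by $97\cdot14r$ on $[0,1]$. Replacing $1/\vartheta$ by $t$ thus changes $F$ by at most $7r\sigma\le 7r(28r)^{-98}$. □

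We measure the disagreement in an iteration by
$$S=\frac1r\sum_{i=1}^7\sum_{j=0}^6t^{7(i-1)+j}\big(k_{ij}-f_{ij}-k_{0j}+t^{49}f_{0j}\big).$$
The exponents $7(i-1)+j$ run through $0,\dots,48$ without repetition. So $rS$ is an integer polynomial in $t$ of degree at most 97, with absolute coefficients summing to at most $14r$.

If this polynomial is zero, then $f_{0j}=0$ and $k_{ij}-f_{ij}=k_{0j}$ throughout. Summing over $j$ forces $f_{ij}=0$, so the iteration is matched. Hence
$$|S|\ge(28r)^{-98}\ge\sigma\quad\text{in every unmatched iteration.}\tag{9}$$

**LEMMA 2.** *If $0<|z|\le1$, then $0<|z'|\le1$. For Lebesgue-almost every initial estimate, $z^{(m)}\ne0$ for all $m\ge1$, whatever the simulated histories.*

**PROOF.** Suppose that $k$ histories from state 8 die directly and $f=r-k$ take the detour. By (6),
$$z'=\frac{\tilde a}r\Big(k-\frac{t^{49}f}{1+\tilde a/\pi_8}\Big),\qquad\tilde a=\max(\varepsilon^3z,-\pi_8/2).\tag{10}$$
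If $0<|z|\le1$, the bracket is within $4r\varepsilon^3$ of $k-t^{49}f$. That number has modulus at least $r\sigma$ by Lemma 1. Together with (7), this proves the first claim.

If truncation occurs, the bracket is $k-2t^{49}f$, which is again nonzero by Lemma 1. Then $0<|z'|\le1$, so zero is never reached. Without truncation, (10) is one of $r+1$ nonconstant rational functions of $z$. Hence zero can be reached from only countably many values of $z$.

Finally, for each of the finitely many outcomes of the first iteration, $z^{(1)}$ is a rational function of $\hat\mu^{(0)}$. It is nonconstant, because it reduces to (10) when $\hat\mu^{(0)}=\mathbf X\beta$ with $\beta_o=1$ and $x$ small. The preimage of a countable set under such a function is null. □

We next describe a set of errors that is preserved while $g$ is small.

- Call $x$ *live* if $w=0$ and $v\in\mathscr C\cup(-\mathscr C)$. In this case put $W=|v_1|$.
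- Call $x$ *alarmed* if $w\ne0$ and $\|v\|_1\le|w|/2$. In this case put $W=|w|/2$.
- Call $x$ *regular* if it is live or alarmed, and $|z|\le W/2$.

Every regular $x$ satisfies
$$0<W\le|g|,\qquad\|v\|_1\le|g|,\qquad|w|\le2|g|.\tag{11}$$
Define the growth factor of an iteration by
$$\Gamma=\begin{cases}\varepsilon^2/2,&\text{if it is matched},\\ K|S|/4,&\text{otherwise.}\end{cases}$$
By (9) and the bound $|S|\le14$, we have $\varepsilon^2/2\le\Gamma\le4K$.

**LEMMA 3.** *Suppose that the instance is unsolvable, $x$ is regular and $|g|\le\varepsilon$. Then for every outcome of the iteration, $x'$ is regular and $W'\ge\Gamma W$.*

**PROOF.** By (11), $\sum_{i=1}^6|\ell_{ij}|\le\frac32N|g|$ and $|\ell_{7j}|\le2N|g|$. So for $0\le i\le7$,
$$|a_{ij}-b_it^jg|\le2N\varepsilon|g|,\qquad|a_{ij}|\le2|g|\le2\varepsilon.\tag{12}$$
In particular there is no truncation.

*Unmatched iterations.* The detour value in (6) differs from $-\omega a$ by $\omega a^2/(\pi+a)$, which is at most $12\varepsilon|g|$. With (12), this gives
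$$\Big|x_i'-\frac{b_ig}r\sum_jt^j(k_{ij}-\omega_if_{ij})\Big|\le5N\varepsilon|g|\qquad(0\le i\le7).$$
It follows that $|x_i'|\le2|g|$ for these $i$, and that
$$\|v'\|_1\le24\varepsilon|g|,\qquad|w'/K-Sg|\le70N\varepsilon|g|\le\sigma|g|/2.$$
By (9),
$$|w'|\ge K|S||g|/2\ge\sigma|g|/2\ge2\|v'\|_1.$$
Thus $x'$ is alarmed and $W'\ge K|S|W/4$.

*Matched iterations.* We use (8) in three cases.

1. Suppose that $x$ is live. Then $w'=0$. Also $g+z$ has the sign of $v_1$ and modulus at least $W/2$. By (4), $x'$ is live and $W'\ge\varepsilon^2W/2$.

2. Suppose that $x$ is alarmed and $\lambda_0=1$. Then $w'=0$ and $v'=\varepsilon^2(g+z)\alpha$, with $|g+z|\ge W/2$. The same conclusion holds.

3. Suppose that $x$ is alarmed and $\lambda_0<1$. Then $1-\lambda_0\ge1/N$, so $|w'|\ge\varepsilon|w|/N$. Since $|g|\le\frac32|w|$, we have $\|v'\|_1\le3N\varepsilon^2|w|\le|w'|/2$. So $x'$ is alarmed and $W'\ge\varepsilon W/N\ge\varepsilon^2W/2$.

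Whether or not the iteration is matched, (7) now gives $|z'|\le\varepsilon^3W\le W'/2$. □

Lemma 3 allows $W$ to shrink by a large power of $N$ in one iteration. Typically, however, $|S|$ is of order $r^{-1/2}$. This is why a gain $K$ of order $\sqrt N$ is enough.

**LEMMA 4.** *If $x$ is regular and $|g|\le\varepsilon$, then $E[\log\Gamma\mid x]\ge1$.*

**PROOF.** All probabilities are conditional on $x$. By (6) and (12), given its label, a history from any of the states $0,\dots,7$ takes the detour with probability in $[1/3,2/3]$.

Put $Z=\sqrt r|S|$, and let $n$ be the number of histories from state 1 with label 0. Condition on all labels and on the routes of all the other histories. Then $rS$ is a constant minus $2f_{10}$, and $f_{10}$ is binomial with $n$ trials and success probability in $[1/3,2/3]$. The standard Fourier bound shows that each atom of such a distribution is at most $2(n+1)^{-1/2}$.

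The event $Z\le y$ allows at most $y\sqrt r+1$ values of $f_{10}$. Since $n$ is binomial$(r,1/7)$, we have $E(n+1)^{-1}\le7/r$. Jensen's inequality now gives
$$\Pr\{Z\le y\}\le6(y+r^{-1/2}).$$
Let $U$ be the event that the iteration is unmatched. By (9),
$$E[\log Z;U]\ge-\int_0^{98\log(28r)}6(e^{-s}+r^{-1/2})\,ds\ge-6-\frac{588\log(28r)}{\sqrt r}\ge-2000.\tag{13}$$

Next we bound the probability of a match. Fix $1\le i\le7$. Given the labels from state 0 and the first $r-1$ labels from state $i$, at most one value of the last label makes their label counts agree. A match also requires $8r$ direct deaths. Hence
$$\Pr(U^c)\le7^{-7}(2/3)^{8r}\le7^{-7}/r.$$
Since $\log(2/\varepsilon^2)=\log2+200\log(28r)+200\log(N/r)$, it follows that
$$\Pr(U^c)\log(2/\varepsilon^2)\le1+\tfrac14\log(N/r).\tag{14}$$
Combining (13), (14) and $\Pr(U)\ge1/2$, we get
$$\begin{aligned}E\log\Gamma&=\Pr(U)\log\frac K{4\sqrt r}+E[\log Z;U]-\Pr(U^c)\log\frac2{\varepsilon^2}\\&\ge\tfrac12\log(K_0/4)+\tfrac14\log(N/r)-2001-\tfrac14\log(N/r)\ \ge\ 1.\qquad\square\end{aligned}$$

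**PROOF OF THEOREM.** Use the construction of Section 2 with $N\ge L$. It is effective and rational, and (5) gives $N\ge cM$.

*Part* (b). We first claim that from any regular point the chain almost surely reaches $\{|g|>\varepsilon\}$. Until it does, Lemma 3 keeps it regular, and $\log W$ increases by at least $\log\Gamma$ at each iteration. These increments $\log\Gamma$ are bounded and, by Lemma 4, have conditional mean at least 1. On the event that $|g|\le\varepsilon$ forever, the strong law for bounded martingale differences gives $W\to\infty$ almost surely. Since $W\le|g|$, that event is null.

By (7), we can choose $\rho\in(0,1/2)$ with the following property. If $\|x\|_\infty\le\rho$, then all $|a_{ij}|$ are at most $\varepsilon$, both at $x$ and at every possible $x'$. At these points, each combination of label and route has probability at least $1/21$.

Suppose that $\|x\|_\infty\le\rho$ and $z\ne0$, and consider two pure iterations with label 0. The first determines $g'$. During it, let the histories from state 8 either all die directly or all take the detour. The two choices give nonzero values of $z'$ with opposite signs, so one of them makes $g'z'\ge0$. With that choice, (7) and (8) give
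$$w''=0,\qquad v''=\varepsilon^2(g'+z')\alpha,\qquad|z''|\le2\varepsilon^3|z'|,$$
where $|g'+z'|\ge|z'|>0$. Hence $x''$ is regular. This sequence has probability at least $21^{-17r}$.

The claim now applies. Because $g=a_{00}$, the chain leaves $\{\|x\|_\infty\le\rho\}$ with probability at least $21^{-17r}$ from every point with $z\neq0$.

Take any initial estimate for which $z^{(m)}$ never vanishes. By Lemma 2, almost every estimate qualifies. Let $G_k$ be the event that $\|x^{(m)}\|_\infty\le\rho$ for all $m\ge k$. We have shown that
$$\Pr\{G_k\mid x^{(1)},\dots,x^{(m)}\}\le1-21^{-17r}\qquad(m\ge k).$$
Lévy's zero–one law gives $\Pr(G_k)=0$. Thus $\|x^{(m)}\|_\infty>\rho$ infinitely often, almost surely. At the design states $\hat\mu^{(m)}_i=\max(1+x_i^{(m)},1/2)$, so $\|\hat\mu^{(m)}-\mu\|>\rho$ infinitely often as well.

*Part* (a). Fix any $r\ge1$, an initial estimate and a solution $j_1,\dots,j_n$ of (2). Call $x$ *clean* if $x_0=\dots=x_7=0$. We claim that there is an $\eta>0$ such that, from every $x$ with $|z|\le1$, the chain is clean after $n+5$ iterations with probability at least $\eta$.

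The nine variables $1+x_i'$ are nonnegative with mean 1. By Markov's inequality, $\|x'\|_\infty\le18$ with probability at least $1/2$. On this event, (7) confines the next $n+4$ iterates to a fixed bounded set. By (6), every outcome of an iteration has probability bounded away from zero on that set. It therefore suffices to exhibit $n+4$ outcomes that lead to a clean point.

1. Choose an outcome after which $g\ge0$. One exists because the new value of $g$ has mean zero.

2. Take a pure iteration with label 0. For $i\le7$ we have $a_{i0}\ge\frac23g-\varepsilon N(g+1)\ge-\frac14$, so (8) applies. Afterward $w=0$ and $v=\kappa\alpha$ for some $\kappa\ge-\varepsilon^2$.

3. Take pure iterations with labels $j_1,\dots,j_n,6$. Inductively, before each of them $w=0$ and $v$ is $\kappa$ times a nonnegative vector, so $|g|=\|v\|_1$. For $i\le7$ and $j\ge1$ we then have $|\ell_{ij}|\le N|g|$, so $a_{ij}$ lies between $g/2$ and $2g$. If $\kappa\ge0$, these numbers are nonnegative. If $\kappa<0$, then $\|v\|_1$ starts at most $N\varepsilon^2$ and does not increase. In neither case is one of them truncated, so (8) applies. By (3), we end with $v=0$ and $w=0$.

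4. Now $a_{i1}=0$ for all $i\le7$. A pure iteration with label 1 produces a clean point.

This proves the claim.

The variable $z^{(1)}$ takes finitely many values. By (7), $|z^{(m)}|\le C_2e^{-8m}$ for a deterministic $C_2$. Choose $\nu\in(0,1/2]$ with $C_1^\nu\le e$. For large $m$, the claim and the Markov property show that the probability of having no clean time in $[(1-\nu)m,m]$ is exponentially small in $m$. If there is such a time, then (7) gives
$$\|x^{(m)}\|_\infty\le C_1^{\nu m}C_2e^{-4m}\le C_2e^{-3m}.$$
Hence there are constants $C_3$ and $\gamma>0$ such that
$$\Pr\{\|x^{(m)}\|_\infty>e^{-2m}\}\le C_3e^{-\gamma m}.\tag{15}$$
Since $\|\hat\mu^{(m)}-\mu\|\le\sqrt M\|x^{(m)}\|$, the Borel–Cantelli lemma proves the almost sure assertion.

For the mean square, recall that $x_i^{(m)}\ge-1$ and $Ex_i^{(m)}=0$. By (15),
$$E|x_i^{(m)}|=2E\max(-x_i^{(m)},0)\le2e^{-2m}+2C_3e^{-\gamma m}.$$
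Given $x^{(m)}$, each score has mean 1 and lies in $[0,1+C_1\|x^{(m)}\|_\infty]$. Its conditional variance is therefore at most $C_1\|x^{(m)}\|_\infty$. Thus
$$E\|x^{(m+1)}\|^2\le9C_1E\|x^{(m)}\|_\infty,$$
which tends to zero exponentially. □

The range $r\le cM$ in part (b) can be enlarged by at most a constant factor. The argument is the variance calculation of Kollman et al. (1999), which holds globally for three-step problems.

**PROPOSITION 1.** *Every three-step problem satisfies*
$$E\big[\|\hat\mu^{(m+1)}-\mu\|^2\mid\hat\mu^{(m)}\big]\le\frac{100M}r\|\hat\mu^{(m)}-\mu\|^2.$$
*Consequently $R\le100M+1$.*

**PROOF.** Let $\gamma=\|\hat\mu^{(m)}-\mu\|_\infty$. Each ratio $p/q$ is a quotient of two numbers in $[1-\gamma,1+\gamma]$, with denominator at least $1/2$. It is therefore within $4\gamma$ of 1. A third transition is forced, so $Y$ has at most two nontrivial factors, and
$$|Y-1|\le b:=8\gamma+16\gamma^2.$$
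Since $Y\ge0$ and $EY=1$, we have $\operatorname{Var}Y\le\min(b^2,b)$. Using $b^2$ when $\gamma\le1/8$ and $b$ otherwise gives $\operatorname{Var}Y\le100\gamma^2$.

The least squares fit is unbiased, and the design averages are independent. Its mean squared error is thus at most $100\gamma^2M/r$. Taking the maximum with $\delta$ does not increase the error. When $r>100M$, Markov's inequality and the Borel–Cantelli lemma show that $r$ is adequate. □

## 4. Consequences

Taking $L=r$ in the theorem shows that, for each fixed $r\ge1$, it is undecidable whether $r$ is adequate. In particular $R$ is not computable. The same is true if adequacy is defined by exponential decay of the mean squared error, since in case (b) the mean squared errors are not summable.

In practice one would settle for an adequate $r$ that is not too wasteful, and one might look for it by experiment. A *procedure* below is any algorithm that has access to fair coin tosses and halts almost surely. It may inspect the problem and perform pilot runs. Any terminating implementation of the doubling rule is an example.

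**COROLLARY 1.** *Suppose that a procedure returns an adequate number with probability at least $2/3$ on every rational three-step problem. Then for every $L$ there is such a problem, with 136 states and $R=1$, on which the procedure returns a number greater than $\max(L,cM)$ with probability greater than $1/2$.*

**PROOF.** Suppose that this fails for some $L$. Given an instance, construct the problem and the integer $N$ of the theorem. The probability that the procedure returns at most $N$ is at least $1/2$ if the instance is solvable, and at most $1/3$ if it is not. Because the procedure halts almost surely, this probability can be computed to within $1/20$ by enumerating finite sequences of tosses. That would decide solvability. □

The rule $r=\lfloor100M\rfloor+1$ is always adequate on this class, and it exceeds $R$ by a factor of at most $100M+1$. Corollary 1 shows that the order of this factor is optimal.

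Even when one replication suffices, there is no computable bound on the wait before convergence sets in.

**COROLLARY 2.** *No computable function assigns to every rational three-step problem and rational initial estimate a positive integer $T$ such that, whenever $R=1$, the algorithm with $r=1$ satisfies*
$$\Pr\{\|\hat\mu^{(m)}-\mu\|\le1/m\ \text{ for all }m\ge T\}\ge1/2.$$

**PROOF.** Suppose that there is such a function. Given an instance, construct the problem of the theorem. Start from $\max(\mathbf X\beta,1/2)$, where $\beta_o=1$ and $x=(0,\dots,0,1)$. By Lemma 2, $z$ never vanishes, so the proof of part (b) applies to this estimate.

Let $p_k$ be the probability that the error exceeds $1/m$ at some time $m\in[T,k]$. It is a computable rational number. If the instance is solvable, then $p_k\le1/2$ for all $k$. If it is unsolvable, then $p_k\to1$. Searching in parallel for a solution of (2) and for a $k$ with $p_k>1/2$ would decide solvability. □

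## 5. Discussion

A constant solution was convenient but not necessary. Choose rational $c_0,\dots,c_6\in[1,3/2]$ with harmonic mean $\bar c$, and change the problem as follows.

- Give label $j$ the probability $\bar c/(7c_j)$.
- At $(i,j)$, give the detour the probability $\pi_ic_j$, and give direct death the score $(1-\pi_i)c_j/(1-\pi_ic_j)$.
- Multiply rows $i$ and $(i,j)$ of $\mathbf X$ by $\bar c$ and $c_j$, respectively.

Then $\mu_i=\bar c$ and $\mu_{(i,j)}=c_j$. The variable $Y/\bar c-1$ has the law (6), so the error chain has the same transition law as before.

The examples are engineered, the constant $c$ is extremely small, and the algorithm is run in exact arithmetic, as in the convergence theorems cited above. The convergence in part (a) rests on a rare sequence of outcomes and need not be visible in any feasible simulation. We therefore make no claim about typical transport calculations. The result limits what a general theorem or tuning rule can deliver. A variance bound gives a sufficient number of replications, and in the worst case only a constant factor of its conservatism can be removed by computation.

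The construction uses the freedom to choose the linear model. It does not settle whether $R$ is computable when $\mathbf X$ is the identity and histories start from every state, as in Kollman (1993). Nor does it cover the variant of Kollman et al. (1999) that averages each new fit with the previous estimate. We leave both questions open.

## REFERENCES

BAGGERLY, K., COX, D. and PICARD, R. (2000). Exponential convergence of adaptive importance sampling for Markov chains. *J. Appl. Probab.* **37** 342–358.

BOOTH, T. E. (1985). Exponential convergence for Monte Carlo particle transport? *Trans. Amer. Nuclear Soc.* **50** 267–268.

DESAI, P. Y. and GLYNN, P. W. (2001). A Markov chain perspective on adaptive Monte Carlo algorithms. In *Proceedings of the 2001 Winter Simulation Conference* 379–384.

GAMARNIK, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* **27** 272–293.

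HALTON, J. H. (1962). Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.* **58** 57–78.

KOLLMAN, C. (1993). Rare event simulation in radiation transport. Ph.D. dissertation.

KOLLMAN, C., BAGGERLY, K., COX, D. and PICARD, R. (1999). Adaptive importance sampling on discrete Markov chains. *Ann. Appl. Probab.* **9** 391–412.

MEESTER, L. E. (2018). Exponential convergence of adaptive importance sampling estimators for Markov chain expectations. arXiv:1806.03029.

NEARY, T. (2015). Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. In *STACS 2015*. *LIPIcs* **30** 649–661.

PATERSON, M. S. (1970). Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* **49** 105–107.

ROTE, G. (2024). Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035.

TSITSIKLIS, J. N. and BLONDEL, V. D. (1997). The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate. *Math. Control Signals Systems* **10** 31–40.
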